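# A Short Proof of Sharp Pointwise Adaptation under the Riesz Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klemelä and Tsybakov (2004) found the exact adaptive minimax constant over Sobolev classes for estimating a function, or one of its derivatives, at a point from its Riesz transform observed in white noise. We give a short self-contained proof of their theorem, for the same estimator and every power loss. The proof rests on the fact that the Fourier filters of the competing linear estimators are ordered outside a fixed ball.

**Mathematics Subject Classifications:** 62G05, 62G20

**Key Words:** Exact constants, Inverse problems, Lepski's method, Ordered filters, Pointwise adaptation.

**Short title:** A short proof of sharp adaptation

## 1 Introduction

Let $0\le\gamma<d$. The Riesz transform $R_\gamma f$ of $f\in L_1(\mathbf R^d)$ is the convolution of $f$ with a multiple of $|y|^{\gamma-d}$ if $\gamma>0$, and is $f$ itself if $\gamma=0$. It is normalized by

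$$(R_\gamma f)^\wedge(\omega)=|\omega|^{-\gamma}\hat f(\omega),\qquad \hat f(\omega)=(2\pi)^{-d}\int f(y)e^{-iy^T\omega}dy.$$

Suppose that we observe

$$dY_\varepsilon(y)=(R_\gamma f)(y)\,dy+\varepsilon\,dW(y),\qquad y\in\mathbf R^d,$$

with $W$ a Brownian sheet. We wish to estimate $T(f)=f^{(\alpha)}(0)$, a derivative of order $r\ge0$. Other points are handled by translation.

The function $f$ lies in a Sobolev ball $\mathcal F_{\beta,L}$ of unknown smoothness $\beta$ and radius $L$. Not knowing $\beta$ costs a logarithmic factor in the rate (Lepski (1990), Goldenshluger (1999)). The main theorem of Klemelä and Tsybakov (2004), cited below as KT, determines this cost exactly. It gives an explicit normalization $\psi_{\beta,L}$ for which

$$\lim_{\varepsilon\to0}\ \inf_{\hat T}\ \sup_{(\beta,L)\in B_\varepsilon}\ \sup_{f\in\mathcal F_{\beta,L}}\psi_{\beta,L}^{-p}E_f|\hat T-T(f)|^p=1 \tag{1}$$

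over a growing parameter set $B_\varepsilon$, together with an estimator attaining the limit. Its predecessors for direct observations are Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001).

The estimator selects, by the rule of Lepski (1990), among kernel estimators whose bandwidth and shape both vary with $\beta$. Much of the proof in KT, the only one we know of, is spent on comparing these estimators. It uses a two-regime bias bound, Lipschitz continuity of the kernel in $\beta$, and a case analysis for the variance of a difference. We avoid these steps by two observations.

- The Fourier filters decrease with $\beta$ outside a fixed ball, and are almost equal to one inside it. So the variance of a difference is at most that of the rougher estimator, and the bias has to be computed at only one index.
- It is enough to classify the selected estimator by its standard deviation. If this is small compared with $\psi_{\beta,L}$, its noise is harmless. If not, the bias is negligible in the test that selected it. One Gaussian maximum controls both cases.

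Ordered smoothers go back to Kneip (1994). Li and Werner (2023) use the same two consequences of ordering to obtain rates for a Lepski-type rule. Spokoiny and Vial (2009) analyze the rule stopped at an oracle index, under an assumed bound on the variances of differences. From KT we keep the choice of the oracle index and the two hypotheses of the lower bound. The identities of Lemma 1 also appear in KT, and come from optimal recovery (Donoho and Low (1992), Donoho (1994)). The change of measure in the lower bound is the classical one of Lepski (1990); see also Brown and Low (1996). No result of these papers is used without proof.

## 2 The estimator and the result

Throughout, $p>0$ is fixed and

$$\ell=\log\varepsilon^{-1},\qquad a=r+\gamma+d/2,\qquad s=\beta+\gamma,\qquad \kappa=1-a/s.$$

**Scale of classes.** For $\beta>r+d/2$, that is, for $s>a$, put

$$\mathcal F_{\beta,L}=\{f\in L_1(\mathbf R^d):\rho_\beta^2(f)+\|R_\gamma f\|_2^2\le L^2\},\qquad \rho_\beta^2(f)=(2\pi)^d\int|\omega|^{2\beta}|\hat f(\omega)|^2d\omega.$$

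On this class $T(f)=\int(i\omega)^\alpha\hat f(\omega)\,d\omega$. The parameters range over $B_\varepsilon=[\beta_*,\beta_\varepsilon]\times[L_*,L^*]$, where $\beta_*>r+d/2$ and $0<L_*<L^*<\infty$ are fixed.

**Grid.** We index estimators by the shifted smoothness $\beta+\gamma$. Fix $s_0$ with $a<s_0\le\beta_*+\gamma$. Let $S=\{s_1,\dots,s_m\}$, where $s_0<s_1<\dots<s_m=\beta_\varepsilon+\gamma$. We require that, as $\varepsilon\to0$,

$$\Delta:=\max_{1\le j\le m}(s_j-s_{j-1})=o(1/\ell),\qquad \log m=O(\log\ell),\qquad \beta_\varepsilon\to\infty,\qquad \beta_\varepsilon=O(\ell^{1/3}). \tag{2}$$

**Scale of estimators.** For $t>a$ and $N>0$ define the filter $w_{t,N}(x)=(1+(x/N)^{2t})^{-1}$, $x>0$. Set

$$z_t=\Big(\frac{2pa\ell}{t}\Big)^{1/2},\qquad N_t=\Big(\frac{t-a}{a\varepsilon^2z_t^2}\Big)^{1/(2t)},\qquad w_t=w_{t,N_t}. \tag{3}$$

The linear estimators are $T_t=\int K_t\,dY_\varepsilon$, with the real kernels

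$$K_t(y)=(2\pi)^{-d}\int(i\omega)^\alpha|\omega|^\gamma w_t(|\omega|)e^{-iy^T\omega}d\omega.$$

**Adaptive estimator.** Let $\sigma_t=\varepsilon\|K_t\|_2$ be the standard deviation of $T_t$, and let $\eta_t=z_t\sigma_t$. Define

$$\hat s=\max\{t\in S:\ |T_t-T_{t'}|\le\eta_{t'}\text{ for all }t'\in S,\ t'\le t\},\qquad T^*=T_{\hat s}.$$

**Optimal constant.** Let $I=(2\pi)^{-d}\int_{|\xi|=1}\xi^{2\alpha}d\mu(\xi)$, where $\mu$ is surface measure (counting measure if $d=1$). With $B$ denoting the beta function, put

$$C_\beta^2=\frac I{2s}B(\kappa,2-\kappa),\qquad \psi_{\beta,L}=\frac sa\,C_\beta L^{a/s}\Big(\frac{2pa^2}{s(s-a)}\Big)^{\kappa/2}(\varepsilon^2\ell)^{\kappa/2}. \tag{4}$$

**The result.** Write $\mathcal R_{\beta,L}(\hat T)=\sup_{f\in\mathcal F_{\beta,L}}E_f|\hat T-T(f)|^p$.

**Theorem 1** *Assume (2). If*

$$s_0<\beta_*+\gamma\quad\text{or}\quad L^*\le1, \tag{5}$$

*then*

$$\limsup_{\varepsilon\to0}\sup_{(\beta,L)\in B_\varepsilon}\psi_{\beta,L}^{-p}\mathcal R_{\beta,L}(T^*)\le1. \tag{6}$$

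*Whether or not (5) holds, the infimum over all estimators satisfies*

$$\liminf_{\varepsilon\to0}\ \inf_{\hat T}\sup_{(\beta,L)\in B_\varepsilon}\psi_{\beta,L}^{-p}\mathcal R_{\beta,L}(\hat T)\ge1. \tag{7}$$

Since one can always choose $s_0<\beta_*+\gamma$, this gives (1).

**Remark 1. Correspondence with KT.** In the notation of KT we have $s_0=r'+d/2+\gamma$, $z_s=d_\varepsilon(\beta)$ and $N_s=b(\beta)/h(\beta,\tilde\varepsilon(\beta))$. Thus $T^*$ is their estimator and (4) is their normalization. Their grids have spacings between $k_1\ell^{-\delta_1}$ and $k_2\ell^{-\delta}$ with $\delta>1$, and their $\beta_\varepsilon$ is $(\log\ell)^{\delta_2}$ with $0<\delta_2<1$. All these choices satisfy (2), which also allows a much larger $\beta_\varepsilon$.

We have corrected four misprints. The constant in $R_\gamma$ is the one that gives the multiplier $|\omega|^{-\gamma}$ used throughout KT. The kernel has the sign that estimates $T(f)$ rather than $(-1)^rT(f)$. The unit sphere for $d=1$ is $\{-1,1\}$. The grid starts from $r'+d/2$ rather than $r'$.

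**Remark 2. The left end of the grid.** The first alternative in (5) reads $r'<\beta_*-d/2$. KT assume it in their Section 3, although their Section 2 also permits equality. Condition (5) costs no generality, because (6) is false in the one case that it excludes.

**Proposition 1** *Assume (2). If $s_0=\beta_*+\gamma$ and $L^*>1$, then (6) fails.*

This is shown in Section 4.3, which is not needed for Theorem 1.

## 3 Preliminary lemmas

From now on $\varepsilon$ is sufficiently small, $J=[s_0,2s_m]$ and $\psi=\psi_{\beta,L}$. The positive constants $c,C$ and the symbols $O$, $o$, $\sim$ are uniform in $(\beta,L)\in B_\varepsilon$, in $f\in\mathcal F_{\beta,L}$ and in indices from $J$. Note that $\kappa$ stays in the compact interval $[1-a/s_0,1]\subset(0,2)$.

Let $\|\cdot\|$ be the norm of $L_2(\nu)$, where $d\nu=Ix^{2a-1}dx$ on $(0,\infty)$. Plancherel's formula and polar coordinates give

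$$\sigma_t=\varepsilon\|w_t\|,\qquad \operatorname{Var}(T_t-T_{t'})=\varepsilon^2\|w_t-w_{t'}\|^2, \tag{8}$$

$$T(f)-E_fT_t=\int(i\omega)^\alpha\big(1-w_t(|\omega|)\big)\hat f(\omega)\,d\omega. \tag{9}$$

For $f\in\mathcal F_{\beta,L}$ and $g\ge0$, the Cauchy–Schwarz inequality, used with either $\rho_\beta(f)\le L$ or $\|R_\gamma f\|_2\le L$, gives

$$\int|\omega^\alpha|\,g(|\omega|)\,|\hat f(\omega)|\,d\omega\le L\min\{\|x^{-s}g\|,\|g\|\}. \tag{10}$$

Put $F(b)=B(b,2-b)=\int_0^\infty y^{b-1}(1+y)^{-2}dy$ for $0<b<2$, so that $F(b)=F(2-b)$. The substitution $y=(x/N)^{2t}$ yields

$$\|w_{t,N}\|^2=\frac I{2t}F\Big(\frac at\Big)N^{2a},\qquad \|x^{-s}(1-w_{t,N})\|^2=\frac I{2t}F\Big(\frac{s-a}t\Big)N^{2(a-s)}, \tag{11}$$

the second formula for $s-a<2t$. In particular $\sigma_t=\varepsilon v_tN_t^a$, where $v_t^2=\frac I{2a}\Gamma(1+\frac at)\Gamma(2-\frac at)$ is a positive continuous function of $1/t\in[0,1/s_0]$.

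By (3), $t\log N_t=\ell+\frac12\log\frac{t(t-a)}{2pa^2\ell}$. Hence, on $J$,

$$\log N_t=\frac{\ell+O(\log\ell)}t,\qquad \frac d{dt}\log N_t\sim-\frac\ell{t^2},\qquad c\ell^{1/3}\le z_t\le C\ell^{1/2}. \tag{12}$$

The first lemma describes the filter that one would use if $\beta$ and $L$ were known.

**Lemma 1** *For $s>a$ and $L>0$ let $N=L^{1/s}N_s$, $w=w_{s,N}$ and $A=\varepsilon z_s/\|w\|$. Then*

$$\varepsilon z_s\|w\|=\kappa\psi,\qquad L\|x^{-s}(1-w)\|=(1-\kappa)\psi,\qquad A\|x^sw\|=L,\qquad A\int w\,d\nu=\psi.$$

**Proof.** Let $k=((s-a)/a)^{1/2}$. Definitions (3) and (4) say that $\varepsilon z_s=kLN^{-s}$ and $\psi=(s/a)C_\beta LN^{a-s}$. We have $F(a/s)=k^2F(\kappa)$ and $1-w=(x/N)^{2s}w$, so (11) gives

$$\|w\|=kC_\beta N^a,\qquad \|x^{-s}(1-w)\|=C_\beta N^{a-s},\qquad \|x^sw\|=C_\beta N^{a+s}.$$

The first three identities follow. For the last, integrate $w=w^2+(x/N)^{2s}w^2$ to get $A\int w\,d\nu=\kappa\psi+(1-\kappa)\psi$. ■

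The first identity can be written $\psi=\kappa^{-1}L^{a/s}z_s\sigma_s$. Since $pa\ell/t=z_t^2/2$, we obtain from (12)

$$\sigma_t^p=\varepsilon^pe^{z_t^2/2+O(\log\ell)},\qquad \psi^p=\varepsilon^pe^{z_s^2/2+O(\log\ell)}\ge\varepsilon^pe^{c\ell^{2/3}}. \tag{13}$$

Next comes the ordering of the filters.

**Lemma 2** *Let $M=e^{1/(s_0-a)}$. For $t\le t'$ in $J$ we have, pointwise,*

$$|w_t-w_{t'}|\le w_t,\qquad 1-w_t\le1-w_{t'}+\varepsilon\mathbf 1_{(0,M)}.$$

*Consequently $\operatorname{Var}(T_t-T_{t'})\le\sigma_t^2$ and $\sigma_{t'}\le2\sigma_t$.*

**Proof.** We have $w_t=1/(1+Q_t)$, where

$$Q_t(x)=\frac{2pa^2\varepsilon^2\ell\,x^{2t}}{t(t-a)},\qquad \frac{\partial}{\partial t}\log Q_t(x)=2\log x-\frac1t-\frac1{t-a}.$$

For $x\ge M$ the derivative is nonnegative, so $0\le w_{t'}(x)\le w_t(x)$. For $x<M$ we have $Q_t(x)\le C\varepsilon^2\ell M^{4s_m}\le\varepsilon$ on $J$, so both filters lie in $[1-\varepsilon,1]$. The pointwise inequalities hold in either case, and (8) gives the rest. ■

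The last lemma finds a grid point that imitates the filter of Lemma 1.

**Lemma 3** *Assume (5). For each $(\beta,L)\in B_\varepsilon$ there is $u\in S$ such that $\eta_u\sim\kappa\psi$ and*

$$\max_{t\in S,\ t\le u}\ \sup_{f\in\mathcal F_{\beta,L}}|E_fT_t-T(f)|\le(1-\kappa+o(1))\psi\le\psi.$$

**Proof.** Put $\bar s=s-(s/\ell)\log L+\Delta$. Then $\bar s\sim s$, and (5) ensures that $\bar s\ge s_0+\Delta\ge s_1$. By (12) and the mean value theorem, $s\log(N_{\bar s}/N_s)=\log L+o(1)$. So, with $N$ and $w$ as in Lemma 1,

$$N_{\bar s}^{\,s}\sim N^s,\qquad N_{\bar s}\sim N. \tag{14}$$

Let $u$ be the largest point of $S$ not exceeding $\bar s$. If $\bar s\le s_m$, then $\bar s-u\le\Delta$. Otherwise $\bar s-u\le\bar s-s=O(s/\ell)$ and $s\sim s_m\to\infty$. In both cases $\bar s-u=o(s^2/\ell)$. Hence $u\sim s$ and, by (12), $N_u\sim N_{\bar s}$. Therefore

$$\eta_u=\varepsilon z_uv_uN_u^a\sim\varepsilon z_sv_sN^a=\kappa\psi.$$

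For $t\le u$, apply Lemma 2 with $t'=\bar s$ in (9), and then use (10):

$$|E_fT_t-T(f)|\le L\|x^{-s}(1-w_{\bar s})\|+\varepsilon L\|\mathbf 1_{(0,M)}\|.$$

By (11), (14) and the continuity of $F$, the first term is equivalent to $L\|x^{-s}(1-w)\|=(1-\kappa)\psi$. The second is $O(\varepsilon)$, which is $o(\psi)$ by (13). ■

## 4 Proofs

### 4.1 Proof of the upper bound in Theorem 1

Let $Z_t=T_t-E_fT_t$. Let $\zeta$ be the largest of the variables $|Z_t|/\sigma_t$, $t\in S$, and $|Z_t-Z_{t'}|/\sigma_t$, $t<t'$ in $S$. By Lemma 2 these are absolute values of at most $m^2$ centered Gaussian variables of variance at most one. Thus $P(\zeta>y)\le2m^2e^{-y^2/2}$, and integrating the tail gives

$$E\,\zeta^p\mathbf 1\{\zeta>y\}\le Cm^2y^pe^{-y^2/2},\qquad y\ge1. \tag{15}$$

Taking $y=2(\log m)^{1/2}$ shows that $E\zeta^p\le C(\log\ell)^{p/2}$.

Fix $(\beta,L)\in B_\varepsilon$ and $f\in\mathcal F_{\beta,L}$. Take $u$ from Lemma 3 and put $\tau=\min(\hat s,u)$. Then $|T^*-T_\tau|\le\eta_u$: the difference vanishes if $\hat s\le u$, and otherwise the definition of $\hat s$ applies. Lemma 3 now gives

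$$|T^*-T(f)|\le\eta_u+(1-\kappa+o(1))\psi+|Z_\tau|\le(1+o(1))\psi+\sigma_\tau\zeta.$$

For $x,y\ge0$ and any $\delta>0$ we have $(x+y)^p\le(1+\delta)^px^p+(1+1/\delta)^py^p$. So (6) will follow from

$$E_f(\sigma_\tau\zeta)^p=o(\psi^p). \tag{16}$$

Call $t\in S$ *noisy* if $\sigma_t>\psi/\log\ell$. The point $u$ is not noisy, since $\sigma_u=\eta_u/z_u\le C\psi\ell^{-1/3}$.

Suppose that $\tau=t$ is noisy. Then $\hat s=t<u$, so the next grid point $t^+\le u$ fails one of its tests: $|T_{t^+}-T_{t'}|>z_{t'}\sigma_{t'}$ for some $t'\le t$ in $S$. Both estimators have bias at most $\psi$ by Lemma 3, whence $z_{t'}\sigma_{t'}<2\psi+\sigma_{t'}\zeta$. Since $z_{t'}\ge z_t$, and $\sigma_{t'}\ge\sigma_t/2$ by Lemma 2, we conclude that

$$\zeta>z_t-4\log\ell.$$

It follows that

$$E_f(\sigma_\tau\zeta)^p\le\frac{\psi^pE\zeta^p}{(\log\ell)^p}+\sum_{t\in S}\sigma_t^p\,E\,\zeta^p\mathbf 1\{\zeta>z_t-4\log\ell\}.$$

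The first term is $o(\psi^p)$. By (15), (12) and (13), the sum is at most

$$Cm^2\sum_{t\in S}\sigma_t^pz_t^p\,e^{-z_t^2/2+4z_t\log\ell}\le\varepsilon^pe^{C\ell^{1/2}\log\ell}.$$

This is also $o(\psi^p)$, because $\psi^p\ge\varepsilon^pe^{c\ell^{2/3}}$. Hence (16) holds. ■

### 4.2 Proof of the lower bound in Theorem 1

Fix $0<\delta<1/3$. Take $\beta=\beta_*$, $L=L_*$, $z=z_s$, and $w,A$ as in Lemma 1. For a smooth function $\chi:(0,\infty)\to[0,1]$ with compact support, define a real Schwartz function $f_1$ by

$$\hat f_1(\omega)=(1-\delta)A(2\pi)^{-d}(-i\omega)^\alpha|\omega|^{2\gamma}(\chi w)(|\omega|). \tag{17}$$

The quantities $\|R_\gamma f_1\|_2$, $\rho_\beta(f_1)$ and $T(f_1)$ equal $(1-\delta)A$ times $\|\chi w\|$, $\|x^s\chi w\|$ and $\int\chi w\,d\nu$, respectively. Choose $\chi$ equal to one on a sufficiently large compact subinterval. Then Lemma 1 gives

$$\|R_\gamma f_1\|_2\le(1-\delta)\varepsilon z,\qquad \rho_\beta(f_1)\le(1-\delta)L,\qquad T(f_1)\ge(1-2\delta)\psi. \tag{18}$$

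Since $\varepsilon z\to0$, we have $f_1\in\mathcal F_{\beta,L}$. Let $P_0$ and $P_1$ be the laws of the observation under $f=0$ and $f=f_1$.

It suffices to consider estimators $\hat T$ for which the supremum in (7) is at most one. Let $G=\{|\hat T|>\delta\psi\}$. The zero function belongs to $\mathcal F_{\beta_\varepsilon,L}$, and $z_{s_m}^2=o(z^2)$. So Markov's inequality and (13) give

$$P_0(G)\le\Big(\frac{\psi_{\beta_\varepsilon,L}}{\delta\psi}\Big)^p=e^{-(1+o(1))z^2/2}.$$

Under $P_1$ we have $\log(dP_1/dP_0)=D^2/2+D\xi$, where $\xi$ is standard normal and $D=\|R_\gamma f_1\|_2/\varepsilon\le(1-\delta)z$. When $\xi\le\delta z/2$, this logarithm is at most $(1-\delta)z^2/2$. Therefore

$$P_1(G)\le e^{(1-\delta)z^2/2}P_0(G)+P_1(\xi>\delta z/2)=o(1),$$

uniformly in $\hat T$. Outside $G$ we have $|\hat T-T(f_1)|\ge(1-3\delta)\psi$. Thus $\psi^{-p}\mathcal R_{\beta,L}(\hat T)\ge(1-3\delta)^p(1-o(1))$, and letting $\delta\to0$ proves (7). ■

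### 4.3 Proof of Proposition 1

Here $s=s_0=\beta_*+\gamma$. Let $1<\lambda<\sqrt{L^*}$. Construct $f_1$ as in (17) and (18), but with $L=L^*/\lambda$, and put $f=\lambda f_1$. Then $f\in\mathcal F_{\beta_*,L^*}$ and

$$T(f)\ge(1-2\delta)\lambda^\kappa\psi_{\beta_*,L^*}. \tag{19}$$

We show that the selection rule does not detect $f$ when $\lambda$ is close to one.

Let $H(t,q)$ be $(t/s)^{1/2}$ times the cosine of the angle between $w_{t,q}$ and $w_{s,1}$ in $L_2(\nu)$. By Lemma 2 and a dilation, for $t\in S$,

$$\max\{|E_fT_t|,\ |E_f(T_t-T_{s_m})|\}\le\lambda A\int w_tw\,d\nu=\lambda H(t,N_t/N)\,\eta_t. \tag{20}$$

By (12), $N_t$ decreases on $J$, so $N_t/N\le q_0:=(L^*)^{-1/(2s)}<1$.

The function $H$ is continuous. The bound $w_{s,1}\le1$ gives $H(t,q)\le Ct^{1/2}q^a$ for $t\ge s$, and the strict Cauchy–Schwarz inequality gives $H(s,q)<1$ for $q<1$. By compactness there are $\theta\in(0,1)$ and $s'>s$, independent of $\lambda$, such that $H\le\theta$ on $[s,s']\times(0,q_0]$. For $s'<t\le s_m$, (12) gives $N_t/N\le e^{-c\ell}$, so again $H(t,N_t/N)\le\theta$.

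Choose $\lambda$ so that $\lambda\theta<1$, and then $\delta$ so that $(1-2\delta)\lambda^\kappa>1$. The event $\zeta\le(1-\lambda\theta)z_{s_m}$ has probability tending to one. On this event (20) shows that $\hat s=s_m$ and $|T^*|\le\eta_{s_m}$, and $\eta_{s_m}=o(\psi_{\beta_*,L^*})$ by (13). Together with (19), this gives

$$\liminf_{\varepsilon\to0}\psi_{\beta_*,L^*}^{-p}\mathcal R_{\beta_*,L^*}(T^*)\ge\big((1-2\delta)\lambda^\kappa\big)^p>1.\qquad ■$$
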